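\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Rad}{\widehat{\mathfrak{R}}}
\newcommand{\I}[1]{I\{#1\}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\go}[1]{\xrightarrow{\,#1\,}}

\begin{document}
\title{Spectrally Normalized Deep Neural Networks\\ Suffer the Full Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case capacity of ReLU networks of unrestricted width whose weight matrices have spectral norm at most one. On the unit ball of $\R^d$, the largest Rademacher complexity over samples of size $n\le 2^{d^2}$ equals $n^{-1/d}$ up to absolute constants, once the depth exceeds $n^{O(1/d)}d^{o(1)}$. This is the order for the class of all $1$-Lipschitz functions. In particular, depth $d^{o(1)}$ suffices to shatter $2^d$ points with a constant margin, while one hidden layer shatters only $O(d)$. At depth polylogarithmic in $d$, the networks already shatter $2^{d^{1-\varepsilon}}$ points with any margin below the optimal value $1/\sqrt2$. The proofs construct error-correcting codes whose minimum distance has a nonnegative certificate of small norm, and turn the certificate into a normalized network.
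\end{abstract}

\section{Introduction}
Deep neural networks (DNNs) are often trained with more parameters than samples, and their generalization is commonly attributed to the size of the weights \cite{bartlett98}. Xu and Wang \cite{xw} asked whether normalizing each layer is enough to control capacity with little reference to the architecture. For $L_{p,q}$ normalization with $1/p+1/q\ge1$, the answer is positive \cite{grs,nts,sellke,xw}. In Euclidean geometry, however, this condition bounds the Frobenius norm, which excludes even a wide identity layer. In practice, networks are kept Lipschitz by the much weaker spectral normalization \cite{anil,miyato}. The main case of the question is therefore the following: Do spectrally normalized DNNs of arbitrary width generalize, under every distribution, from a number of samples that is polynomial in the input dimension and the depth?

Existing results do not decide this. With spectral norms $\|W_i\|$, the margin bound of \cite{bft} reads
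\[
\widetilde O\bigg(\frac1{\sqrt n}\prod_i\|W_i\|\Big(\sum_i\big(\|W_i^T\|_{2,1}/\|W_i\|\big)^{2/3}\Big)^{3/2}\bigg).
\]
Normalization does not control the last factor, which may grow linearly with the width. The bounds in \cite{dg,nbs,frobop} likewise involve a second norm. In the other direction, Vardi, Shamir and Srebro \cite{vss} show that one normalized hidden layer of width $h$ shatters $\Omega(h)$ points; see also \cite{dg,grs}. Their input dimension is polynomial in $h$, so their result is compatible with a positive answer. For one hidden layer the answer is indeed positive, as $O(d)$ samples suffice in dimension $d$.

On the approximation side, Goujon \cite{goujon} and Murari, Furuya and Sch\"onlieb \cite{mfs} recently proved that spectrally normalized networks are dense in the $1$-Lipschitz maps, and depth requirements are studied in \cite{depth}. Density implies exponential capacity at some depth, but by itself it does not exclude a bound polynomial in dimension and depth. We know of no earlier superpolynomial lower bound on the capacity at polynomial depth.

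In this paper, we answer the question negatively and find the exact order of the capacity. Our contributions are the following.
\begin{enumerate}
\item The worst-case Rademacher complexity is of order $n^{-1/d}$, with constants independent of $d$, at depth $n^{O(1/d)}d^{o(1)}$ (Theorem \ref{thm:main}). From this depth on, spectral normalization gives no more distribution-free control than Lipschitz continuity.
\item Polylogarithmic depth suffices to shatter $2^{d^{1-\varepsilon}}$ points with any margin below $1/\sqrt2$ (Theorem \ref{thm:polylog}).
\item A nearly linear dependence on the width $h$ is unavoidable even in input dimension $\log_2h$ (Corollary \ref{cor:width}).
\item We construct asymptotically good binary codes whose minimum distance is certified by a nonnegative factorization of norm $d^{o(1)}$ (Proposition \ref{prop:codes}). This is the main ingredient.
\end{enumerate}
Section 2 defines the networks and the certificates. Section 3 states the complexity bounds, and Section 4 describes the networks and samples that attain them. Complete proofs are in the Supplementary Material.

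\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\sigma(u)=\max(u,0)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\paragraph{The Spectrally Normalized DNNs.}
Let $\N^k_{c_o}$ be the class of functions
\[
f(x)=W_{k+1}\,\sigma(W_k\cdots\sigma(W_1x))\in\R,\qquad \|W_1\|,\dots,\|W_k\|\le1,\quad\|W_{k+1}\|\le c_o,
\]
on the unit ball of $\R^d$. The $k$ hidden layers have arbitrary finite widths. By homogeneity, these are exactly the networks whose spectral norms have product at most $c_o$. For a sample $S=\{x_1,\dots,x_n\}$ and independent uniform signs $\epsilon_i$, let
\[
\Rad_S(\N^k_{c_o})=\E\sup_{f\in\N^k_{c_o}}\frac1n\sum_{i=1}^n\epsilon_if(x_i).
\]
The class \emph{shatters $S$ with margin $\gamma$} if for every $y\in\{\pm1\}^n$ it contains an $f$ with $y_if(x_i)\ge\gamma$ for all $i$. In that case $\Rad_S\ge\gamma$. Shattering is also an obstacle to every learning algorithm. Under the uniform distribution on $S$ and a random labeling, any learner that sees at most $n/2$ examples has expected error at least $1/4$.

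\paragraph{A Motivating Example.}
Take $n=e^{cd}$ unit vectors with pairwise inner products at most $1/2$. Lipschitz functions shatter them with a constant margin, and the network $\sum_iy_i\sigma(\langle x_i,x\rangle-1/2)$ fits any labels. However, its two layers have spectral norms at least $\sqrt{n/d}$ and $\sqrt n$, so after normalization the margin is exponentially small. Knowing that the points are far apart thus does not tell us how to separate them by nonexpansive layers. Our construction uses an explicit certificate that they are far apart, and the depth depends on the size of that certificate.

\paragraph{The Cost of a Kernel.}
A \emph{kernel} on a finite set $X$ is any function $K:X\times X\to\R$. We say that $K$ \emph{has cost $\Gamma$} if there are vectors $u_x,v_y$ with nonnegative coordinates such that
\[
K(x,y)=\langle u_x,v_y\rangle,\qquad |u_x|^2\le\Gamma,\quad|v_y|^2\le\Gamma\qquad(x,y\in X).
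\]
Costs are always upper bounds. This is a nonnegative version of the factorization norm $\gamma_2$ \cite{lmss}. Nonnegative factorizations as certificates go back to Yannakakis \cite{yannakakis}, and those of shifted Hamming distance matrices are studied by Hrube\v s \cite{hrubes}. We use the following rules throughout.

\begin{lemma}\label{lem:cost}
\begin{enumerate}[label=(\alph*)]
\item If $K,K'$ have costs $\Gamma,\Gamma'$ and $t\ge0$, then $K+K'$, $tK$ and the pointwise product $KK'$ have costs $\Gamma+\Gamma'$, $t\Gamma$ and $\Gamma\Gamma'$. For any map $\phi$ into $X$, the kernel $K(\phi(x),\phi(y))$ has cost $\Gamma$.
\item The kernels $\I{x=y}$ and $\I{x\ne y}$ have costs $1$ and $2$.
\item On $b$-bit integers, $\I{x<y}$ and $\I{x>y}$ have cost $b$.
\item Every nonnegative kernel has cost $\sqrt{|X|}\max K$.
\end{enumerate}
\end{lemma}

\section{Estimating the Rademacher Complexities of $\N^k_{c_o}$}
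We begin with upper bounds. Parts (a) and (b) are standard \cite{dudley,nts}. Parts (b) and (c) show that the lower bounds below are an effect of depth.

\begin{proposition}\label{prop:upper}
Let $d\ge4$ and let $S$ consist of $n\ge2$ points of the unit ball. Then
\begin{enumerate}[label=(\alph*)]
\item $\Rad_S(\N^k_{c_o})\le30\,c_o\,n^{-1/d}$ for every $k$, and the same bound holds for the class of all $c_o$-Lipschitz functions that vanish at $0$;
\item $\Rad_S(\N^1_{c_o})\le2c_o\sqrt{d/n}$;
\item $\Rad_S(\N^2_{c_o})\le Cc_o\sqrt d\,\log d/\log n$.
\end{enumerate}
\end{proposition}

Part (a) uses nothing about the networks except their Lipschitz constant. Our main result is that it is sharp.

\begin{theorem}\label{thm:main}
There are absolute constants $a,c,C>0$ with the following property. Let $d\ge4$, $2\le n\le2^{d^2}$ and
\[
k\ \ge\ n^{C/d}\exp\big(C(\log d)^{1-a}\big).
\]
Then $\N^k_{c_o}$ shatters some set of $n$ unit vectors in $\R^d$ with margin $c\,c_o\,n^{-1/d}$. Consequently,
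\[
c\,c_o\,n^{-1/d}\ \le\ \sup_{|S|=n}\Rad_S(\N^k_{c_o})\ \le\ 30\,c_o\,n^{-1/d}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
We choose a subset of the grid $\{0,\dots,Q-1\}^d$, with $Q$ of order $n^{1/d}$, by placing each binary digit in one of the codes of Proposition \ref{prop:codes}. The subset has density at least $C^{-d}$, and on it the kernel $|x-y|^2/d-c\I{x\ne y}$ has cost $Q^Cd^{o(1)}$. Proposition \ref{prop:net} converts this certificate into networks.
\end{proof}

Taking $n=2^d$ gives a constant margin at depth $d^{o(1)}$. With a small loss in the exponent, the depth can be made polylogarithmic and the margin nearly optimal.

\begin{theorem}\label{thm:polylog}
Fix $\varepsilon\in(0,1)$ and $\gamma<1/\sqrt2$. For all sufficiently large $d$ and all $k\ge(\log d)^{C/\varepsilon}$, the class $\N^k_{c_o}$ shatters at least $2^{d^{1-\varepsilon}}$ unit vectors in $\R^d$ with margin $c_o\gamma$.
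\end{theorem}

The value $1/\sqrt2$ cannot be improved. Shattered points are $2\gamma$ apart, and $\sum_{i,j}|x_i-x_j|^2\le2n^2$ in the unit ball, so $2\gamma^2\le n/(n-1)$. We can also control the width.

\begin{corollary}\label{cor:width}
For every sufficiently large $h$, there are $d\le\log_2h$ and $k=(\log h)^{o(1)}$ such that the networks in $\N^k_{c_o}$ of width at most $h$ shatter at least $h/\log h$ unit vectors in $\R^d$ with margin $c\,c_o$.
\end{corollary}

\paragraph{Bias Neurons and Other Activations.}
The lower bounds use no biases. They therefore hold under any convention for bias neurons, including that of \cite{xw}, where biases are normalized together with the weights. They also hold for the MaxMin activation \cite{anil}, which computes $\sigma$ when each neuron is paired with a zero neuron. Proposition \ref{prop:upper}(a) covers all these classes once $f(0)$ is subtracted.

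\paragraph{Comparison with Earlier Bounds.}
Table \ref{tab} collects the consequences at a fixed small margin. Theorem \ref{thm:main} excludes every sample complexity bound of the form $2^{o(d)}\exp(k^{O(1)})$. By Theorem \ref{thm:polylog}, even a bound $d^{F(k)}$ requires $F(k)\ge\exp(k^c)$ for large $k$. Hence the second norm in \cite{bft,nbs} cannot be traded for a polynomial factor in the input dimension. Corollary \ref{cor:width} gives nearly the width dependence of \cite{vss} in exponentially smaller dimension, and by Proposition \ref{prop:upper}(a) dimension $\Omega(\log h)$ is necessary.

\begin{table}[h]
\centering
\begin{tabular}{l|ll}
\hline
Hidden layers & Points shattered & Source\\\hline
$1$ & $O(d)$ & Proposition \ref{prop:upper}(b)\\
$2$ & at most $2^{O(\sqrt d\log d)}$ & Proposition \ref{prop:upper}(c)\\
$(\log d)^{O(1/\varepsilon)}$ & at least $2^{d^{1-\varepsilon}}$ & Theorem \ref{thm:polylog}\\
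$d^{o(1)}$ & $2^{\Theta(d)}$ & Theorem \ref{thm:main}\\\hline
\end{tabular}
\caption{Capacity of spectrally normalized DNNs of unrestricted width.}\label{tab}
\end{table}

\section{Interpolation Properties}
In this section, we explain how a certificate becomes a network and how to find samples with cheap certificates. Let $F,G$ be maps from a finite set $X$ to Euclidean spaces. We write $F\go{k}G$ if some ReLU network with $k$ hidden layers, no biases, and all spectral norms at most one sends $F(x)$ to $G(x)$ for every $x\in X$. Let $e:X\to\R^X$ send $x$ to the corresponding standard basis vector.

\begin{lemma}\label{lem:transfer}
Let $F,G$ have nonnegative coordinates, and let $|F(x)|^2-|G(x)|^2$ be a nonnegative constant. Suppose that $|F(x)-F(y)|^2-|G(x)-G(y)|^2$ has cost $\Gamma$. Then $(F,\tau e)\go{k+1}G$ for every $\tau>0$ and every positive integer $k\ge4\Gamma^2/\tau^4$.
\end{lemma}

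This lemma is a quantitative relative of the density theorems \cite{goujon,mfs}, although its proof does not use them. It allows a weak copy of $e$ to be exchanged for a stronger one. Repeating the exchange gives the next result.

\begin{proposition}\label{prop:net}
Let $X\subseteq\{0,\dots,Q-1\}^d$ have at least two points, with $|x|$ and $\sum_ix_i$ constant on $X$. Suppose that $|x-y|^2-4\gamma^2\I{x\ne y}$ has cost $\Gamma\gamma^2$, where $\gamma>0$ and $\Gamma\ge1$. Let $\theta\in(0,1)$ and $k\ge C\Gamma^2\theta^{-2}\log(dQ)$. Then $x\go{k}(1-\theta)\gamma\,\ell(x)$ for every labeling $\ell:X\to\{\pm1\}$.
\end{proposition}

\paragraph{Codes with Certified Distance.}
A \emph{code} of length $N$ with $b$-bit symbols is a set $\cC\subseteq(\{0,1\}^b)^N$. It has \emph{redundancy} $\rho$ if $|\cC|\ge2^{(1-\rho)Nb}$. Let $\dist(x,y)$ be the fraction of symbols in which two words differ. We say that $\cC$ has \emph{certified distance $\delta$ at cost $\Gamma$} if
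\[
\dist(x,y)-\delta\I{x\ne y}
\]
has cost $\Gamma$ on $\cC$. Here $0\le\delta\le1$, and lowering $\delta$ adds at most $2$ to the cost. For a general code, Lemma \ref{lem:cost}(d) gives only a cost exponential in the length. Our basic code does much better.

\begin{lemma}\label{lem:descartes}
Let $q\ge2$ and $L\ge q^3$ be powers of two, and let $1\le r<q$ be an integer. There is a code of length $q$ with $L$-bit symbols, redundancy $(r+1)/q$, and certified distance $r/q$ at cost $(q\log L)^C$.
\end{lemma}
\begin{proof}[Proof sketch]
We impose Reed--Solomon parity checks over the integers. The distance then follows from Descartes' rule of signs, whose proof by Rolle's theorem is a count of local sign patterns. Each pattern has small cost. Real root counting was used earlier to construct tree codes \cite{chs}.
\end{proof}

Let $\cA$ and $\cB$ have lengths $M$ and $N$. A \emph{concatenation} of $\cA$ and $\cB$ is a set of $M\times N$ arrays whose rows are words of $\cB$, and which becomes a subset of $\cA$ after an injective relabeling of the values of each row \cite{forney}. Concatenation multiplies the distances. Part (c) below avoids this loss by the regrouping of Alon, Edmonds and Luby \cite{ael}, which was iterated for locally testable codes in \cite{kmrs}. What we add is a certificate for it.

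\begin{lemma}\label{lem:concat}
Let $\cA,\cB$ have certified distances $\alpha,\beta$ at costs $\Gamma_{\cA},\Gamma_{\cB}$.
\begin{enumerate}[label=(\alph*)]
\item Every concatenation has certified distance $\alpha\beta$ at cost $\Gamma_{\cA}+\Gamma_{\cB}$.
\item If a symbol of $\cA$ has as many bits as a word of $\cB$, then some concatenation has redundancy equal to the sum of the two redundancies.
\item Let $1/\xi\ge2$ and $g$ be powers of two and put $s=\xi^{-6}$. Suppose that $\alpha\ge\xi$, $\beta\ge4\xi$, $g\ge s$, $M=sg$, and $g$ divides $N$. The entries of any concatenation can be merged in groups of $s$, giving a code of length $gN$ with certified distance $\beta-4\xi$ at cost $\exp(Cs)(1+\Gamma_{\cA}+\Gamma_{\cB})$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:codes}
There are absolute constants $a,c,C>0$ such that, for all integers $d\ge2$ and $j\ge0$, some binary code $\cC_j\subseteq\{0,1\}^d$ has redundancy $8(j+2)^{-2}$ and certified distance $c4^{-j}$ at cost $\exp(C(\log d)^{1-a})$.
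\end{proposition}
\begin{proof}[Proof sketch]
Iterating Lemma \ref{lem:concat}(c) increases the length much faster than the symbol size, with almost no loss in redundancy or distance. After three such codes are concatenated, the symbols are short enough for Lemma \ref{lem:cost}(d).
\end{proof}

\section{Concluding Remarks}
We have shown that spectral normalization alone leaves DNNs with the worst-case capacity of all Lipschitz functions, already at subpolynomial depth. A useful bound must therefore involve the width, a further restriction on the networks, or the input distribution. Our samples are highly structured, and we make no claim about any particular natural distribution. Two questions remain open. We do not know whether polylogarithmic depth suffices for $2^{\Omega(d)}$ points. We also do not know whether the capacity is polynomial in $d$ at each fixed depth $k\ge2$ and fixed margin.

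\clearpage
\appendix
\noindent\textbf{Supplementary Material}

\medskip\noindent By homogeneity, we take $c_o=1$ throughout.

\section{Lemma \ref{lem:cost} and Proposition \ref{prop:upper}}
\subsection{Proof of Lemma \ref{lem:cost}}
\begin{proof}
For (a), take direct sums, multiples, tensor products and pullbacks of the factors. For (b), equality is $\langle e(x),e(y)\rangle$. If $U$ is a uniformly random subset of $X$, then $\I{x\ne y}=\E[2\I{x\in U}\cdot2\I{y\notin U}]$, and each factor has second moment $2$. For (c), sum over the position of the first differing bit. Each term is an equality of prefixes, times an indicator in $x$, times an indicator in $y$. For (d), write $K(x,y)=\langle e(x),K(\cdot,y)\rangle$ and balance the two factors.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}
\begin{proof}
(a) We may assume $n\ge6^d$, since $\Rad_S\le1$. Let $J$ be the largest integer with $(3\cdot2^J)^d\le n$. Let $P_0=\{0\}$, and let $P_j$ be a $2^{-j}$-net of the ball with at most $(3\cdot2^j)^d$ points. Move each $x_i$ to a nearest point $\pi_J(i)\in P_J$, then move that point to a nearest point $\pi_{J-1}(i)\in P_{J-1}$, and so on. For every $1$-Lipschitz $f$ with $f(0)=0$,
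\[
\sum_i\epsilon_if(x_i)\le n2^{-J}+\sum_{j=1}^J2^{1-j}\sum_{p\in P_j}\Big|\sum_{i:\pi_j(i)=p}\epsilon_i\Big|.
\]
The sum over $p$ has expectation at most $\sqrt{n|P_j|}\le n4^{j-J}$, as $d\ge4$. Hence $\Rad_S\le5\cdot2^{-J}\le30n^{-1/d}$.

(b) Write $f(x)=\sum_ja_j\sigma(\langle w_j,x\rangle)$. Then $\sum_j|a_j||w_j|\le\|W_1\|_F\le\sqrt d$. The contraction inequality \cite{lt} gives $\E\sup_{|w|\le1}|\sum_i\epsilon_i\sigma(\langle w,x_i\rangle)|\le2\E|\sum_i\epsilon_ix_i|\le2\sqrt n$.

(c) Put $J=\lfloor\log n/(2\log(d+1))\rfloor$. We may assume that $J$ exceeds a large multiple of $\sqrt d$, since otherwise the bound is trivial. By Jackson's theorem, some polynomial $p$ of degree $J$ satisfies $|p-\sigma|\le C/J$ on $[-1,1]$. Replace each nonzero first-layer neuron by $|w_j|p(\langle w_j,x\rangle/|w_j|)$. This moves the first hidden layer, and hence the output, by at most $C\sqrt d/J\le1$. The new layer has norm at most $2$ and lies in a subspace of dimension at most $D=(d+1)^J\le\sqrt n$.

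Restricting $W_2$ to this subspace and arguing as in (b), we write the new network as $\sum_jb_j\sigma(g_j)$ with $\sum_j|b_j|\le\sqrt D$. Each $g_j$ is a polynomial of degree at most $J$ that is bounded by $2$ on the ball. On $S$, these polynomials lie in a fixed subspace of $\R^n$ of dimension at most $D$ and have norm at most $2\sqrt n$. So $\E\sup_g|\sum_i\epsilon_ig(x_i)|\le2\sqrt{nD}$. The contraction inequality gives
\[
\Rad_S(\N_1^2)\le C\sqrt d/J+4D/\sqrt n .
\]
This holds equally with $\lfloor J/2\rfloor$ in place of $J$. For that choice $D\le n^{1/4}$, and the claim follows.
\end{proof}

\section{Proposition \ref{prop:net}}
We use the following facts about the relation $F\go{k}G$.
\begin{itemize}
\item Under composition, the numbers of hidden layers add.
\item Both sides may be multiplied by the same positive scalar.
\item Two networks of equal depth may act side by side on two blocks of coordinates.
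\item A nonnegative map satisfies $F\go{k}F$ for every $k$.
\item Write $K_F(x,y)=\langle F(x),F(y)\rangle$. If $K_F-K_G$ is positive semidefinite, then $F\go{0}G$. Indeed, $\sum_xt_xF(x)\mapsto\sum_xt_xG(x)$ is then a well-defined linear contraction.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:transfer}}
\begin{proof}
Denote the given kernel by $\Delta(x,y)=\langle u_x,v_y\rangle$ and the given constant by $\kappa$. Then $K_F-K_G=\kappa-\Delta/2$. Since $\Delta(x,x)=0$, the nonnegative vectors $u_x$ and $v_x$ have disjoint supports. Put $\eta=k^{-1/4}/2$, and for $0\le j\le k$ define
\[
H_j=\big(\sqrt{1-j/k}\,F,\ \sqrt{j/k}\,G,\ \eta\sqrt{1-j/k}\,v,\ \eta u\big).
\]
Let $H'_j$ be $H_j$ with its last block replaced by $\eta(u-v/\sqrt k)$. Then $\sigma(H'_j)=H_j$. Since $\Delta$ is symmetric,
\[
K_{H_j}-K_{H'_{j+1}}=\frac{K_F-K_G}{k}+\frac{2\eta^2}{\sqrt k}\Delta=\frac\kappa k .
\]
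This kernel is positive semidefinite, so $H_j\go{1}H_{j+1}$. Hence $H_0\go{k}G$.

It remains to compute $w_x=\eta(v_x,u_x)$ from $\tau e(x)$ with one hidden layer. We have $4|w_x|^2\le2\Gamma/\sqrt k\le\tau^2$. For $\epsilon$ uniform on $\{\pm1\}^X$, the functions $\epsilon\mapsto2\epsilon_xw_x$ are orthogonal in $L_2$ and have norm at most $\tau$. They are therefore images of the vectors $\tau e(x)$ under a linear contraction. Applying $\sigma$ gives $2\I{\epsilon_x=1}w_x$. Averaging over $\epsilon$ is a contraction and returns $w_x$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:net}}
\begin{proof}
\emph{Step 1: a weak copy of $e$.} Put $R=dQ^2$, and let $z$ be uniform on $\{0,\dots,Q-1\}^d$. The characters $z\mapsto\exp(2\pi\mathrm i\langle z,x\rangle/Q)$, $x\in X$, are orthonormal, and we regard them as real vectors. For integers $0\le t\le R$, taking second differences gives
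\[
\exp(2\pi\mathrm it/Q)=\sum_{j=-1}^{R-1}b_j\,\sigma(t-j),\qquad|b_j|\le4 .
\]
Since $\sum_ix_i$ is a fixed positive integer on $X$, the function $\langle z,x\rangle-j$ agrees on $X$ with a linear function of norm at most $2R\sqrt d$. Use one neuron for each pair $(z,j)$, scaled by $Q^{-d/2}$. The two matrices have spectral norms at most $2R\sqrt{d(R+1)}$ and $4\sqrt{R+1}$. Put $E=\sqrt2\gamma e$ and note that $\gamma\le Q\sqrt d$. We obtain $x\go{1}\lambda_0E$ with $\lambda_0=(dQ)^{-C}$.

\emph{Step 2: amplification.} Distinct points of $X$ are nonnegative and have equal norms, so $4\gamma^2\le|x-y|^2\le2|x|^2$. Thus Lemma \ref{lem:transfer} applies to $F(x)=x$ and $G=E$. It gives $(x,\frac12\sqrt\theta E)\go{T_0}E$ with $T_0=1+\lceil16\Gamma^2/\theta^2\rceil$. If $x\go{T}\lambda E$ and $\lambda'=\min(2\lambda,\sqrt{1-\theta})$, then
\[
x\go{0}\big(\sqrt{1-\theta}\,x,\sqrt\theta\,x\big)\go{T}\big(\sqrt{1-\theta}\,x,\sqrt\theta\lambda E\big)\go{0}\lambda'\big(x,\tfrac12\sqrt\theta E\big)\go{T_0}\lambda'E .
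\]
After $O(\log(dQ))$ repetitions, each adding $T_0$ layers, we have computed $\sqrt{1-\theta}\,E$.

\emph{Step 3: the labels.} Let $G(x)=(\I{\ell(x)=1},\I{\ell(x)=-1})$. With $F=e$, the kernel in Lemma \ref{lem:transfer} is $2\I{x\ne y}\I{\ell(x)=\ell(y)}$, which has cost $4$. Hence
\[
e\go{0}\sqrt{1-\theta}\,(e,\sqrt\theta e)\go{O(\theta^{-2})}\sqrt{1-\theta}\,G\go{0}\sqrt{(1-\theta)/2}\ \ell .
\]
Combining this with Step 2 gives $(1-\theta)\gamma\ell$. Any extra layers can be placed at the start, because the inputs are nonnegative.
\end{proof}

\section{Proposition \ref{prop:codes}}
\subsection{Proof of Lemma \ref{lem:descartes}}
\begin{proof}
Read each symbol as a vector of $w=L/q^3$ integers with $q^3$ bits each. For a word $x$, consider the moments $\sum_{t=1}^qt^jx_t\in\Z^w$ for $0\le j<r$. Each of their $rw$ coordinates takes at most $q^r2^{q^3}\le2^{q^2+q^3}$ values. So the list of moments takes at most $2^{(r+1)L}$ values. Let the code be the largest set of words with the same list. It has redundancy $(r+1)/q$.

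\emph{Step 1: an exact form of Rolle's theorem.} Let $f$ be a nonzero, finitely supported real sequence, and put $(\nabla f)_t=f_t-f_{t-1}$. A \emph{run} is a maximal interval on which the sign is constant and nonzero. Let $R(f)$ be the number of runs of $f$.

Call $[i,i']$ a \emph{junction} if $f_i=\dots=f_{i'}$, the increments $(\nabla f)_i$ and $(\nabla f)_{i'+1}$ are nonzero, and either $i<i'$ or these two increments have opposite signs. Junctions correspond to consecutive pairs of runs of $\nabla f$, so there are $R(\nabla f)-1$ of them. A junction is a \emph{peak} if it is a positive local maximum or a negative local minimum. It is a \emph{dip} if it is a positive local minimum or a negative local maximum. Within each run of $f$, peaks and dips alternate, beginning and ending with a peak. Therefore
\begin{equation}\label{eq:rolle}
R(\nabla f)-R(f)-1=2\,\#\{\text{dips}\}+\#\{\text{junctions that are neither peaks nor dips}\}.
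\end{equation}
The status of an interval $[i,i']$ on which $f$ is constant is determined by the signs of $f_i$, $(\nabla f)_i$ and $(\nabla f)_{i'+1}$.

Now let $z\in\Z^q$ be nonzero with $\sum_tt^jz_t=0$ for $0\le j<r$. The polynomial $\sum_tz_tT^t$ is divisible by $(1-T)^r$. Hence the iterated partial sums $z^{(0)}=z,z^{(1)},\dots,z^{(r)}$ are nonzero, are supported in $[1,q]$, and satisfy $\nabla z^{(j)}=z^{(j-1)}$. The number $\wt(z)$ of nonzero entries obeys
\begin{equation}\label{eq:weight}
\wt(z)-r=\#\{t:z_tz_{t+1}>0\}+\sum_{j=1}^r\big(R(\nabla z^{(j)})-R(z^{(j)})-1\big)+R(z^{(r)}).
\end{equation}
Apply \eqref{eq:rolle}, and count the runs of $z^{(r)}$ by their left endpoints. This writes the right side of \eqref{eq:weight} as a fixed sum of $O(q^3)$ indicators. Each indicator prescribes the signs of at most three linear forms in $z$ and the vanishing of some others. The forms have integer coefficients of size at most $2q^r$.

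\emph{Step 2: reduction to scalars.} Choose a prime $P$ between $2^{q^3}$ and $2^{q^3+1}$. For $h\in\{0,\dots,P-1\}^w$ and codewords $x,y$, put $z_t=\langle h,x_t-y_t\rangle$ and
\[
E_h(x,y)=\sum_{t=1}^q\I{x_{<t}=y_{<t}}\,\I{\langle h,x_t\rangle\not\equiv\langle h,y_t\rangle\bmod P}.
\]
This kernel has cost $2q$. Only the first position where $x$ and $y$ differ can contribute, and at that position $x_t-y_t$ is nonzero modulo $P$. So for uniform $h$ we have exactly $\E E_h=(1-1/P)\I{x\ne y}$. It follows that
\[
\Big(1-\frac1P\Big)\big(q\dist(x,y)-r\I{x\ne y}\big)=\E\Big[E_h\cdot\Big(\sum_t\I{x_t\ne y_t}\I{z_t=0}+\wt(z)-r\Big)\Big].
\]
Wherever $E_h\ne0$, the vector $z$ satisfies the hypotheses of Step 1. We may thus replace $\wt(z)-r$ by the sum of indicators found there.

The sign of a form in $z$ is a comparison between an integer computed from $x$ and the same integer computed from $y$. These integers have $O(q^3+\log L)$ bits. The simultaneous vanishing of several forms is a single equality. By Lemma \ref{lem:cost}, the right side has cost $(q\log L)^C$.
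\end{proof}

\subsection{Proof of Lemma \ref{lem:concat}}
\begin{proof}
For two arrays, let $u_i$ indicate that their $i$th rows differ. Let $\mu$ be the mean of the $u_i$, and let $\omega$ be the fraction of differing entries. The kernel $\mu-\alpha\I{x\ne y}$ has cost $\Gamma_{\cA}$. Averaging the certificate of $\cB$ over the rows shows that $\omega-\beta\mu$ has cost $\Gamma_{\cB}$. This proves (a).

For (b), translate $\cA$ by a uniformly random bit string modulo two, and intersect it with $\cB^M$. The expected density of the intersection is the product of the two densities.

For (c), index the rows by $S\times\mathbb F_g$, where $S\subseteq\mathbb F_g$ has $s$ elements. Give each column a slope in $\mathbb F_g$, using every slope equally often. In a column with slope $\lambda$, merge the entries in the rows $\{(i,t+\lambda i):i\in S\}$, for each $t\in\mathbb F_g$. This gives $gN$ groups. For a uniformly random group, the elements $t+\lambda i$, $i\in S$, are uniform and pairwise independent. Expectations involving $T$ or $Y$ below refer to this random group.

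Let $T$ indicate that the two arrays differ on the group, and let $Y$ be the fraction of the rows meeting the group that differ. The new distance is $\tau=\E T$. Write $K\succeq K'$ if, off the diagonal, $K-K'$ agrees with a kernel of cost $\exp(Cs)(1+\Gamma_{\cA}+\Gamma_{\cB})$. We will prove $\tau\succeq\beta-4\xi$. Multiplying by $\I{x\ne y}$ then gives (c). Each of $T,Y,\mu,\tau$ and its complement to $1$ has cost $2$.

\emph{Step 1: two moment inequalities.} The kernel $\E[TY]-\omega$ is the average, over all entries, of the product of three indicators: the group differs, the row differs, and the entry agrees. Hence $\E[TY]\succeq\omega\succeq\beta\mu$. Let $\mu_i$ be the fraction of differing rows in $\{i\}\times\mathbb F_g$. We have $\E Y=\mu$, and pairwise independence gives
\[
\E(Y-\mu)^2=\frac1{s^2}\sum_{i\in S}\mu_i(1-\mu_i)\preceq\frac1s,
\]
because $1-\mu_i(1-\mu_i)=(1-\mu_i)+\mu_i^2$.

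\emph{Step 2: a certificate for a square.} For $p,p'\in[0,1]$, let $\hat p,\hat p'$ be independent means of $2s+1$ Bernoulli trials with these parameters. For $\zeta\in[1,2]$,
\[
(p-\zeta p')^2+\frac1s=\E\Big[(\hat p-\zeta\hat p')^2+\frac1s-\frac{\hat p(1-\hat p)+\zeta^2\hat p'(1-\hat p')}{2s}\Big].
\]
The expression in brackets lies in $[0,5]$. Expand the expectation in binomial probabilities and substitute $p=Y$ and $p'=\mu$. The resulting kernel has cost $5\cdot16^{2s+1}$. Take $\zeta=1+\xi$ and $\zeta=1$, multiply by $T$ and $1-T$ respectively, and add. This gives $(Y-\mu-\xi T\mu)^2+1/s\succeq0$. Averaging over groups, we get
\[
\E(Y-\mu)^2-2\xi\mu\big(\E[TY]-\tau\mu\big)+\xi^2\tau\mu^2+1/s\succeq0 .
\]
Use Step 1 and $\tau\preceq1$, and divide by $2\xi$. Since $s=\xi^{-6}$,
\begin{equation}\label{eq:mu}
\mu^2(\tau+\xi/2)\succeq\beta\mu^2-\xi^5 .
\end{equation}

\emph{Step 3: removing the factor $\mu^2$.} Put $J=\xi^{-2}$, $\nu=(1-\mu)^J$ and $H=\sum_{i=0}^{J-1}(1-\mu)^i$, so that $\mu H=1-\nu$. The kernel $(1-\mu)^i$ is the probability that $i$ independent random rows all agree. So it has cost $1$, and its complement has cost $2$. It follows that $H$ has cost $J$, and that $H-J\nu$ and $J^2-H^2$ have cost $O(J^2)$. Multiplying \eqref{eq:mu} by $H^2$ yields
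\[
\tau+\xi/2\ \succeq\ (1-\nu)^2(\tau+\xi/2)\ \succeq\ \beta(1-\nu)^2-\xi^5J^2\ \succeq\ \beta-2\nu-\xi .
\]
The certificate of $\cA$ gives $\mu\succeq\xi$. Therefore $\xi J\nu\preceq\mu J\nu\preceq\mu H\preceq1$, that is, $\nu\preceq\xi$. We conclude that $\tau\succeq\beta-4\xi$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:codes}}
The full cube $\{0,1\}^b$, viewed as a binary code, has redundancy $0$ and certified distance $1/b$ at cost $4$. This follows from
\begin{equation}\label{eq:cube}
b\dist(x,y)-\I{x\ne y}=\sum_t\I{x_t\ne y_t}\I{x_{<t}\ne y_{<t}}.
\end{equation}
We need one technical lemma.

\begin{lemma}\label{lem:chain}
Let $L$ be a power of two, $0<\rho\le1/2$, and $m\ge\max(2,\log\log(4L))$. Among the codes with $L$-bit words and redundancy $\rho$, there are
\begin{enumerate}[label=(\alph*)]
\item a code whose symbols have at most $(m/\rho)^{Cm}$ bits, with certified distance $\rho/4$ at cost $L^{C/m}\exp((m/\rho)^C)$;
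\item a binary code with certified distance $(\rho/m)^{Cm}$ at cost $L^{C/m}(m\log(4L)/\rho)^C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $1/\xi$ be the least power of two that is at least $16C_1m/\rho$, where the absolute constant $C_1\ge1$ is specified below. Put $s=\xi^{-6}$. If $L<s^{12}$, take the full cube, viewed as a single symbol in (a) and as a binary code in (b). So assume $L\ge s^{12}$.

Put $N_0=s^3$ and $N_i=g_iN_{i-1}$, where $g_i$ is the largest element of $\{s,s^2,\dots\}$ with
\[
g_i\le N_{i-1}^{1/3},\qquad g_i\le sL^{1/m},\qquad s^ig_iN_{i-1}\le L/s^9 .
\]
Stop when there is no such element, say after $m'$ steps. A step limited by the first condition multiplies $\log N_i$ by at least $6/5$. A step limited by the second multiplies $N_i$ by at least $L^{1/m}$. A step limited by the third is the last. Hence $m'\le C_1m$ for an absolute constant $C_1$, whatever the value of $s$. The number $b_0=L/(s^{m'}N_{m'})$ is a power of two in $[s^9,s^{11})$.

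Let $\cB_0$ be the code of Lemma \ref{lem:descartes} with length $s^3$, symbols of $b_0$ bits, and $r=\lceil\rho s^3/2\rceil$. It has redundancy $\rho/2+2\xi$ and certified distance $\rho/2$. Let $\cA_i$ be the code of that lemma with length $q_i=sg_i$, symbols of $N_{i-1}s^{i-1}b_0\ge q_i^3$ bits, and $r=\xi q_i$. It has redundancy $2\xi$ and certified distance $\xi$. All these codes have cost $\Gamma_0=(sL^{1/m}\log L)^C$.

For (a), form $\cB_i$ from $\cA_i$ and $\cB_{i-1}$ by Lemma \ref{lem:concat}(b) and (c). It has length $N_i$ and symbols of $s^ib_0$ bits. The words of the last code have $L$ bits, and its symbols have at most $s^{m'+11}$ bits. Its redundancy is $\rho/2+2\xi(m'+1)\le\rho$, and its certified distance is $\rho/2-4\xi m'\ge\rho/4$. The cost is $\exp(Csm)\Gamma_0$, which has the stated form because $\log L\le\exp(m)$.

For (b), concatenate in the same way without merging entries, and finally concatenate with the cube $\{0,1\}^{b_0}$. By Lemma \ref{lem:concat}(a) and \eqref{eq:cube}, the certified distance is $\rho\xi^{m'}/(2b_0)$ at cost $(m'+1)\Gamma_0+4$.
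\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:codes}]
Put $\rho=(j+2)^{-2}$. It suffices to achieve redundancy $4\rho$ when $d$ is a power of two. For general $d$, start from a power of two in $[d,2d)$ and fix the surplus bits to their most frequent value. This at most doubles the redundancy and adds at most $2$ to the cost.

The cube handles bounded $d$, and also all $j\ge\log_2d$. So let $d$ be large and $j<\log_2d$. Put $\lambda=\log\log d$ and $m=(\log d)^a$, where $a\le1/3$ is chosen at the end. The constants $C$ below do not depend on $a$.

If $j\ge m^2$, use Lemma \ref{lem:chain}(b). The certified distance is at least $\exp(-Cm\lambda)\ge4^{-j}$, and the cost is $d^{C/m}(\log d)^C$.

If $j<m^2$, apply Lemma \ref{lem:chain}(a) three times. Its pair of parameters $(L,m)$ is successively $(d,m)$, $(b_1,\lambda)$ and $(b_2,3\log\lambda)$, where $b_i$ is the symbol size produced by the $i$th application. These sizes are powers of two, and
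\[
b_1\le\exp(m^2),\qquad b_2\le\exp(C\lambda^2),\qquad b_3\le\exp\big(C\log\lambda\,\log((j+2)\lambda)\big).
\]
The first two bounds show that the second and third applications are permitted. By Lemma \ref{lem:concat}(a) and (b), the three codes have a concatenation with $b_3$-bit symbols, redundancy $3\rho$, and certified distance $(\rho/4)^3$ at cost $d^{C/m}\exp(m^C)$. We concatenate once more, with a binary code of length $b_3$.
\begin{itemize}
\item If $j\ge\lambda$, then $b_3\le\exp(C\log^2j)\le C2^j$, and we use the cube.
\item If $j<\lambda$, then $b_3\le\exp(C\log^2\lambda)\le m$, and we use a maximal binary code of relative distance $\rho^2/4$. Hamming balls of this radius around its words cover the cube. Since the binary entropy of $\rho^2/4$ is at most $\rho$, the code has redundancy $\rho$. By Lemma \ref{lem:cost}(d), its distance is certified at cost $2^m$.
\end{itemize}
In both cases the final redundancy is $4\rho$, and the certified distance is at least $c4^{-j}$. Choosing $a$ so small that $m^C\le(\log d)^{1/2}$ gives the stated cost.
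\end{proof}

\section{Theorems \ref{thm:main}, \ref{thm:polylog} and Corollary \ref{cor:width}}
\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
The upper bound is Proposition \ref{prop:upper}(a). For the lower bound, let $Q=2^J$ lie in $[C_0n^{1/d},2C_0n^{1/d})$, where $C_0$ is a large absolute constant. Let the codes $\cC_j$ of Proposition \ref{prop:codes} have certified distances $c_14^{-j}$ at a common cost $\Gamma\ge1$. Following Construction C of \cite{ls}, define
\[
X_0=\Big\{\sum_{j=0}^{J-1}2^jx^{(j)}:\ x^{(j)}\in\cC_j\Big\}\subseteq\{0,\dots,Q-1\}^d .
\]
Since $\sum_{j\ge0}8(j+2)^{-2}<6$, we have $|X_0|\ge(Q/64)^d$.

Let $E_j(x,y)$ indicate that $j$ is the least index with $x^{(j)}\ne y^{(j)}$. This kernel has cost $2$. When $E_j=1$, every coordinate $i$ with $x^{(j)}_i\ne y^{(j)}_i$ satisfies $|x_i-y_i|\ge2^j$. Hence
\begin{align*}
|x-y|^2-c_1d\,\I{x\ne y}=\sum_{j=0}^{J-1}E_j\cdot\Big[&\sum_{i=1}^d\sigma\big((x_i-y_i)^2-4^j\I{x^{(j)}_i\ne y^{(j)}_i}\big)\\
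&+4^jd\,\big(\dist(x^{(j)},y^{(j)})-c_14^{-j}\I{x^{(j)}\ne y^{(j)}}\big)\Big].
\end{align*}
Each term of the inner sum depends only on $(x_i,y_i)$, so it has cost $Q^{5/2}$ by Lemma \ref{lem:cost}(d). The whole kernel therefore has cost $CdQ^3\Gamma$.

The pair $(|x|^2,\sum_ix_i)$ takes at most $d^2Q^3$ values. Since $n\le2^{d^2}$, we have $Q^3\le(2C_0)^38^d$. As $d\ge4$, for large $C_0$ the pair is constant on some $X\subseteq X_0$ with $|X|=n$. Apply Proposition \ref{prop:net} with $4\gamma^2=c_1d$ and $\theta=1/2$. Every labeling of $X$ is fitted with margin $\sqrt{c_1d}/4$ at every depth
\[
k\ge CQ^6\Gamma^2\log(dQ).
\]
The assumption on $k$ ensures this. Finally, divide the points by their common norm, which is at most $Q\sqrt d$. By homogeneity, the margin becomes at least $\sqrt{c_1}/(4Q)\ge cn^{-1/d}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:polylog}}
\begin{proof}
Put $t=\lceil2/\varepsilon\rceil$, and let $L_0$ be the largest power of two that is at most $\sqrt{\log d}$. Let $\cB_0=\{0,1\}^{L_0}$, viewed as a code of length $N_0=1$. It has certified distance $1$ at cost $0$.

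Suppose that $\cB_i$ has length $N_i$ and $2^{L_i}$ words. Let $p_i$ be the largest power of two that is at most $\min(L_i^{1/(3t)},\log^2d)$. For large $d$ we have $p_i\ge4$. Apply Lemma \ref{lem:descartes} with $q=p_i^t$, $L=L_i$ and $r=(1-2/p_i)q$. The resulting code has at least $2^{L_iq/p_i}$ words. Keep exactly that many, and replace each symbol by the word of $\cB_i$ that it indexes. This concatenation $\cB_{i+1}$ satisfies
\[
N_{i+1}=p_i^tN_i,\qquad L_{i+1}=p_i^{t-1}L_i .
\]
Stop at the last index $m$ with $N_m2^{L_0}\le d$. Then $m\le\log_2d$, $N_m=d^{1-o(1)}$, and $L_m\ge N_m^{1-1/t}\ge d^{1-\varepsilon}$.

While $L_i<\log^{6t}d$, we have $L_{i+1}\ge L_i^{1+1/(6t)}$. The number of such steps is therefore bounded in terms of $t$, and each has $p_i\to\infty$ as $d\to\infty$. All other steps have $p_i\ge\frac12\log^2d$. So $\sum_i2/p_i\to0$. By Lemma \ref{lem:concat}(a), the code $\cB_m$ has certified distance $\delta=1-o(1)$ at cost $(\log d)^{Ct}$.

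Replace each symbol of $\cB_m$ by a standard basis vector of $\R^{2^{L_0}}$, and pad with zeros. We obtain a subset of $\{0,1\}^d$ on which $|x|^2=\sum_ix_i=N_m$, and on which the squared Euclidean distance is $2N_m$ times the distance in $\cB_m$. By Proposition \ref{prop:net} and division by $\sqrt{N_m}$, these points are shattered with margin $(1-\theta)\sqrt{\delta/2}$ at depth $\theta^{-2}(\log d)^{Ct}$. Take $\theta=1/\log d$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:width}}
\begin{proof}
We use the following theorem from \cite{sparse}. For positive semidefinite $N\times N$ matrices $B_j$ and $\eta\in(0,1)$, there are weights $t_j\ge0$, at most $CN/\eta^2$ of them nonzero, such that $\sum_jt_jB_j$ lies between $(1+\eta)^{-1}\sum_jB_j$ and $\sum_jB_j$ in the semidefinite order.

Take $d=\lceil\log_2(h/\log h)\rceil$ and $n=2^d$ in Theorem \ref{thm:main}, so that $k=d^{o(1)}$. Consider a hidden layer of one of the shattering networks. Let $g_j\in\R^n$ list the inputs of its $j$th neuron on the sample. Apply the quoted theorem to $B_j=g_jg_j^T\oplus\sigma(g_j)\sigma(g_j)^T$ with $\eta=1/(2k)$. Replace $g_j$ by $\sqrt{t_j}\,g_j$, and delete the neurons with $t_j=0$.

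Comparing Gram matrices, we see that the new inputs of the layer are the image of the old inputs under a linear contraction. Likewise, the old outputs divided by $\sqrt{1+\eta}$ are the image of the new outputs under a linear contraction. Doing this in every layer preserves the normalization and multiplies the values on the sample by $(1+\eta)^{-k/2}\ge3/4$. The width is now at most $Cnk^2$, which is at most $h$ for large $h$.
\end{proof}

\end{document}
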